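# Exact LQR Reconstruction from Trajectory Fragments with Unknown Horizons Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the weights of a linear quadratic regulator (LQR) from complete optimal trajectories is a convex problem. An external observer, however, often sees only fragments and does not know how far each lies from the end of the horizon. We prove that no algorithm can decide whether finitely many exact rational fragments were generated by one finite-horizon LQR. This holds for a fixed plant of decoupled double integrators, a fixed number of fragments, and any fixed fragment length of at least three steps. It holds whether all three weights are unknown or only the terminal one, even if that one is confined to an arbitrarily small ball around a fixed matrix. We then locate the boundary of this result. With all weights known, deciding whether some horizon fits a fragment is equivalent to the Skolem problem. With known positive definite running weights, reconstruction is decidable if the fragments are at least as long as the controllability index and none follows the infinite-horizon law. For known positive definite running weights, an approximate version with a noise tolerance is also decidable, but NP-hard.

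## I. Introduction

Mobile agents are often driven by optimal controllers, and their motion is visible to anyone nearby. An observer who recovers the optimization problem behind that motion can imitate the agent or anticipate it. Qu, He and Duan [1] developed this idea for the finite-horizon LQR. Because the gain depends on the number of steps that remain, they treated the control horizon as an unknown alongside the weights. Their program raises a basic question: *Can an observer always determine whether the pieces of motion it has recorded come from one LQR problem?*

For the general quadratic objective, the method of [1] has two stages. The weights are identified from trajectories that contain their final states. The horizon of an ongoing trajectory is then located by a binary search on a fitting error. An observer with a limited field of view may never see a final state, and must find the weights and the remaining horizons together.

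Inverse optimal control goes back to Kalman [2], and the infinite-horizon inverse LQR problem is a linear matrix inequality [3]. For finite horizons, [4], [5] study identification in discrete time, and [6] studies recovery of the input, state and terminal weights in continuous time. In [7] the horizon varies randomly between trajectories, which are observed up to their end. The recent work [8] treats receding-horizon data with a known horizon. Trajectory segments are handled in [9] through the optimality equations inside each segment. Those equations do not say whether the segments can be continued to a common terminal condition, which is the issue studied here.

Known undecidability results in control typically rely on switching, saturation or constraints [10], as does Löfberg's recent theorem on linear model predictive control [11]. Closest to our argument are [12], which encodes Hilbert's tenth problem in the exponents of matrix equations, and [13], which encodes it in several hitting times of a linear orbit with semialgebraic source and target sets. From this line of work we take the idea that Jordan blocks turn unknown times into integer unknowns. In our setting, however, we cannot prescribe any polynomial constraint. The weights are free matrices, and all the arithmetic must be forced by recorded motion. We know of no earlier undecidability result for the inverse LQR problem.

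Our contributions are the following.

- We prove that reconstruction from exact fragments is undecidable on a fixed plant of double integrators. No computable bound exists on the horizons that must be considered. It is also undecidable whether consistent data determine the agent's response to a given displacement.
- For known weights, we prove that exact horizon fitting is equivalent to the Skolem problem. The construction also shows that the fitting error need not be unimodal in the horizon, as the binary search of [1] requires.
- For known positive definite running weights and sufficiently long fragments, none of which follows the infinite-horizon law, we give a terminating algorithm. Unless the agent's terminal weight is the stationary one, a pairwise test finds the relative horizons for almost all initial states.
- For known positive definite running weights, we prove that an approximate version is decidable, and NP-hard at a fixed noise level even for single integrators.

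Section II formulates the problem. Section III presents the undecidability theorem, and Section IV treats horizon estimation under additional information. Section V gives two examples and Section VI concludes. The proofs are in the appendices.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\ell$, $M$ | length and number of the observed fragments |
| $N_j$ | steps remaining at the start of fragment $j$ |
| $P_s$ | Riccati matrix with $s$ steps to go, so $P_0=H$ |
| $\nu$ | controllability index of $(A,B)$ |
| $\mathbb N$ | the nonnegative integers |
| $\lVert\cdot\rVert$ | Euclidean norm or induced matrix norm |

## II. Preliminaries and Problem Formulation

### A. Model Description

The agent has dynamics

$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

The matrices are known and rational, $A$ is invertible, and $(A,B)$ is controllable. The index $\nu$ is the least integer for which $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. The target is the origin, and the agent minimizes

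$$J_N=x_N^THx_N+\sum_{k=0}^{N-1}\big(x_k^TQx_k+u_k^TRu_k\big).$$

Real symmetric weights are *admissible* if $H,Q\succeq0$ and $R\succ0$. The minimizer is then unique, and the minimum is $x_0^TP_Nx_0$. We use the classical optimality conditions [14].

**Lemma 1.** *A trajectory minimizes $J_N$ if and only if there are costates with $\lambda_N=Hx_N$ and*

$$\lambda_k=Qx_k+A^T\lambda_{k+1},\qquad Ru_k=-B^T\lambda_{k+1} \tag{2}$$

*for $0\le k<N$. In that case $\lambda_k=P_{N-k}x_k$.*

Since $A$ is invertible, (1) and (2) define an invertible linear map $S$ taking $z_k=(x_k,\lambda_k)$ to $z_{k+1}$. It preserves the symplectic form $\omega(z,z')=x^T\lambda'-\lambda^Tx'$. By Lemma 1 and a dimension count, the graph $\Lambda_s=\{(x,P_sx)\}$ satisfies

$$\Lambda_s=S^{-s}\Lambda_0. \tag{3}$$

### B. Problem Formulation

A *fragment* of length $\ell$ is a vector $(x_0,u_0,\dots,u_{\ell-1})$. Its states follow from (1). Weights *explain* the fragment with horizon $N\ge\ell$ if it is the beginning of the minimizer of $J_N$ from $x_0$.

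**Problem 1 (Reconstruction from fragments).** Given $(A,B)$ and $M$ rational fragments of length $\ell$, decide whether there are admissible weights $(H,Q,R)$ and integers $N_1,\dots,N_M$ such that these weights explain fragment $j$ with horizon $N_j$ for every $j$.

We call such weights and horizons an *explanation* of the data. By (3), every optimal trajectory extends backward to an optimal trajectory with any larger horizon. Thus Problem 1 also describes an agent with one fixed horizon, observed at unknown moments of different runs.

For fixed $N_1,\dots,N_M$, the existence of weights is a first-order sentence over the reals, and so is decidable by Tarski's theorem [15]. If an explanation exists, enumeration of the horizons therefore finds one.

The next lemma is a standard completion of squares, in the form we need.

**Lemma 2.** *Suppose a symmetric matrix $P$, a matrix $K$ and $\Omega\succ0$ satisfy*

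$$x^TQx+u^TRu=v^T\Omega v+x^TPx-(x^+)^TPx^+ \tag{4}$$

*for all $x,u$, where $v=u+Kx$ and $x^+=Ax+Bu$. Put $F=A-BK$, $\Delta_s=P_s-P$ and $\mu_k=\lambda_k-Px_k$. Then $F$ is invertible, and the following hold.*

1. *Equations (2) are equivalent to*
$$\mu_k=F^T\mu_{k+1},\qquad \Omega v_k=-B^T\mu_{k+1}. \tag{5}$$
*Along an optimal trajectory, $\mu_k=\Delta_{N-k}x_k$.*
2. *$\ker\Delta_s=F^{-s}\ker\Delta_0$ for every $s\ge0$.*
3. *A fragment of length $\ell\ge\nu$ with $v_0=\dots=v_{\ell-1}=0$ is explained with horizon $\ell+s$ if and only if $\Delta_sx_\ell=0$.*

*Proof.* See Appendix A.

## III. Undecidability of LQR Reconstruction

We first state the main theorem. We then build the reduction in two steps and draw the consequences for prediction.

### A. Main Result

Consider $m$ decoupled double integrators, with state $x=(y,w)\in\mathbb R^{2m}$:

$$y_{k+1}=y_k+w_k,\qquad w_{k+1}=w_k+u_k. \tag{6}$$

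Here $\nu=2$. Let $Q_*=\operatorname{diag}(\tfrac14I_m,I_m)$.

**Theorem 1.** *There are integers $m,M$ and a rational matrix $H_*\succ0$ with the following property. For every $\ell\ge3$, one can compute from any Turing machine a list of $M$ rational fragments of (6), of length $\ell$, such that:*

1. *If the machine halts on the empty input, then for every $\varepsilon>0$ the fragments have an explanation with $Q=Q_*$, $R=I$ and a rational $H\succ0$ satisfying $\|H-H_*\|<\varepsilon$.*
2. *Otherwise, the fragments have no explanation with any admissible weights.*

*In particular, Problem 1 is undecidable for this fixed plant and these fixed values of $M$ and $\ell$.*

*Proof.* See Appendix C.

**Remark 1.** The problem stays undecidable when the weights are restricted to any admissible class containing the triples of part 1 for some $\varepsilon$. It therefore does not help to require positive definite weights, to know $Q$ and $R$ exactly, or to know $H$ to high precision. The result does not contradict [1], whose method for general weights assumes that final states are observed. It shows that this assumption cannot simply be dropped.

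### B. From Fragments to Vector Relations

For the plant (6), set $Kx=\tfrac14y+w$. Then

$$F=\begin{bmatrix}I&I\\-\frac14I&0\end{bmatrix},\qquad v_k=y_{k+2}-y_{k+1}+\tfrac14y_k.$$

For any symmetric $R$, put $V_R(x)=y^TRy+2y^TRw+3w^TRw$. Expanding both sides gives

$$\tfrac14y^TRy+w^TRw+u^TRu=4v^TRv+V_R(x)-V_R(x^+). \tag{7}$$

We parametrize states by the linear bijection $\xi(\alpha,\beta)=(\alpha,-(\alpha+\beta)/2)$, where $\alpha,\beta\in\mathbb R^m$. In these coordinates,

$$F^d\xi(\alpha,\beta)=2^{-d}\,\xi(\alpha-d\beta,\beta)\qquad(d\in\mathbb Z). \tag{8}$$

A fragment can be specified by its last state $x_\ell$ and by $v_0,\dots,v_{\ell-1}$, because $x_k=F^{-1}(x_{k+1}-Bv_k)$. Fix four distinct standard basis vectors $f_1,f_2,h_1,h_2$ of $\mathbb R^m$. We use two kinds of fragment.

- The **test** $T(\alpha,\beta)$ has $x_\ell=\xi(\alpha,\beta)$ and $v_k=0$ for $k<\ell$.
- **Anchor** $i$, for $i=1,2$, has $x_\ell=\xi(h_i,0)$ and
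$$v_k=-\tfrac1{12}B^T(F^T)^{\ell-1-k}\begin{bmatrix}f_i\\0\end{bmatrix}. \tag{9}$$

By Lemma 2 and (8), a test places one point of a line, at an unknown integer position, in the kernel of $\Delta_0$. The anchors prevent that kernel from becoming too large.

Let $\mathcal E=\{f_1,f_2\}^\perp$, and let $\mathcal T$ be a finite list of pairs $(\alpha,\beta)$ of integer vectors in $\mathcal E$. A *realization* of $\mathcal T$ is a linear map $G$ from $\mathcal E$ to a real vector space, together with one integer *multiplier* $d$ for each pair, such that

$$Gh_1,\ Gh_2\ \text{ are linearly independent},\qquad G\alpha=d\,G\beta\ \text{ for each pair}. \tag{10}$$

The data set $\mathcal D(\mathcal T)$ consists of the two anchors, the tests $T(\alpha,\beta)$ for $(\alpha,\beta)\in\mathcal T$, and the *calibration tests*

$$T(\zeta,\zeta),\qquad T(0,f_1+\zeta),\qquad T(0,f_1-\zeta)$$

for every standard basis vector $\zeta$ of $\mathbb R^m$.

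**Lemma 3.** *Let $\ell\ge3$.*

1. *Every explanation of $\mathcal D(\mathcal T)$ yields a realization of $\mathcal T$. The multiplier of a pair is the horizon of its test minus the horizon of anchor 1.*
2. *Let $G:\mathcal E\to\operatorname{span}(f_1,f_2)$ be a realization with nonnegative multipliers, $Gh_i=f_i$ and $\|G\|<2$. Extend it by $Gf_i=0$. Then $\mathcal D(\mathcal T)$ is explained by $Q=Q_*$, $R=I$ and*
$$H_G=\begin{bmatrix}I+Z&I\\I&3I\end{bmatrix}\succ0,\qquad Z=\tfrac13(G+G^T), \tag{11}$$
*with horizon $\ell$ for both anchors.*

*Proof.* See Appendix B.

### C. From Vector Relations to Arithmetic

On a line, relations of the form $G\alpha=d\,G\beta$ express only addition and divisibility, whose existential theory is decidable [16]. Two anchors give us a plane. There, multiplication can be expressed by parallel vectors, as in von Staudt's classical constructions.

An *elementary system* $\Sigma$ has unknowns $t_1,\dots,t_r$ and finitely many equations of the forms $t_i=c$ with $c\in\mathbb N$, $t_i+t_j=t_k$, and $t_it_j=t_k$. Take $m=2r+6$ and name the standard basis vectors of $\mathcal E$

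$$h_1,\ h_2,\ e_1,\ e_2,\ a_1,\dots,a_r,\ b_1,\dots,b_r.$$

Table II defines the list $\mathcal T(\Sigma)$.

**Table II. Encoding of an elementary system**

| Purpose | Pairs $(\alpha,\beta)$ |
|---|---|
| scale | $(h_1,e_1)$, $(h_2,e_2)$ |
| unknown $t_i$ | $(a_i,e_1)$, $(b_i,e_2)$, $(a_i+b_i,\ e_1+e_2)$ |
| $t_i=c$ | $(a_i-ce_1,\ 0)$ |
| $t_i+t_j=t_k$ | $(a_i+a_j-a_k,\ 0)$ |
| $t_it_j=t_k$ | $(a_k+b_i,\ a_j+e_2)$ |

**Lemma 4.** *In every realization of $\mathcal T(\Sigma)$, the multipliers $t_i$ of the pairs $(a_i,e_1)$ form an integer solution of $\Sigma$. Conversely, for a solution in $\mathbb N$ and any integer $\kappa\ge1$, the map*

$$Gh_i=f_i,\qquad Ge_i=\frac{f_i}{\kappa},\qquad Ga_j=\frac{t_jf_1}{\kappa},\qquad Gb_j=\frac{t_jf_2}{\kappa} \tag{12}$$

*is a realization with nonnegative multipliers.*

*Proof.* See Appendix C.

### D. Consequences for Horizons and Input Prediction

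Suppose the agent is displaced to a state $\bar x$ at step $\ell-2$ of the first fragment and keeps its deadline. An explanation then *predicts* the optimal input at $\bar x$ with $N_1-\ell+2$ steps to go.

**Corollary 1.** *Fix $\ell\ge3$.*

1. *For the plant of Theorem 1, no computable function of the data bounds the horizons needed to explain all explainable data. Hence no algorithm finds such horizons within a computable time bound, even when promised that they exist.*
2. *For every recursively enumerable set $\mathcal U\subseteq\mathbb N$, there are a plant (6) and rational data for which the values of $N_2-N_1$, over all explanations, form exactly $\mathcal U$.*
3. *There are a fixed plant (6) and a fixed state $\bar x$ for which no algorithm distinguishes two kinds of explainable data: those whose explanations all predict the same input, and those with two explanations whose predictions are at least $1/14$ apart.*

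*Proof.* See Appendix D.

For example, there is a finite record of motion for which the possible delays between two fragments are exactly the prime numbers.

## IV. Control Horizon Estimation

The construction above uses an unknown terminal weight, fragments that follow the infinite-horizon law, and exact data. We now remove these ingredients one at a time. In this section the plant and its dimension are part of the input.

### A. Known Weights

The *Skolem problem* asks, for an invertible rational matrix $C$ and rational vectors $\eta,\theta$, whether $\eta^TC^s\theta=0$ for some $s\in\mathbb N$. To our knowledge its decidability is still open; see [17], [18].

**Theorem 2.** *Given a plant, rational admissible weights and one rational fragment, deciding whether some horizon explains the fragment is many-one equivalent to the Skolem problem. Hardness holds already for $B=R=I$, $H,Q\succ0$ and $\ell=1$.*

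*Proof.* See Appendix E.

This is the question whether the horizon estimation problem of [1] attains zero fitting error.

### B. Unknown Terminal Weight

For the rest of this section, $Q\succ0$ and $R\succ0$ are known and rational. Only $H\succeq0$ and the horizons are unknown.

It is classical [14] that (4) then holds with the stabilizing solution $P$ of the algebraic Riccati equation and the infinite-horizon gain $K$. The matrix $F$ is stable, and $P_s\to P$ for every $H\succeq0$. Call a fragment *transient* if $u_k\ne-Kx_k$ for some $k<\ell$.

When $\ell\ge\nu$, equations (2) have at most one costate solution along a fragment. Indeed, the difference $\delta_k$ of two solutions satisfies $B^T(A^T)^i\delta_\ell=0$ for $i<\nu$. If a fragment has no solution, there is no explanation. Otherwise fragment $j$ determines $z^j_0$, and we set

$$z_k^j=(x_k^j,\lambda_k^j)=S^kz_0^j,\qquad \sigma_k^j=(x_k^j)^T\lambda_k^j,\qquad \phi_{ij}(d)=\omega(z_0^i,S^dz_0^j).$$

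These quantities can be computed without knowing $H$ or the horizons.

**Theorem 3.** *Let $Q,R\succ0$ be known and let $\ell\ge\nu$.*

1. *For a transient fragment that admits a costate, $\sigma_k^j<0$ for some $k$, and every explanation has $N_j<k$. If all fragments are rational and transient, the set of horizon vectors of explanations is finite and computable.*
2. *Suppose the fragments are generated with $H\ne P$ and horizons $N_1,\dots,N_M$. For Lebesgue-almost all real initial states, every fragment is transient, and for $i\ne j$ the only integer zero of $\phi_{ij}$ is $N_j-N_i$. If also $M\ge n$, then for almost all initial states the vectors $S^{N_j-N_1}z_0^j$ span the graph of $P_{N_1}$.*

*Proof.* See Appendix F.

For such generic data, an observer bounds the horizons using $\sigma^j_k$ and aligns the fragments using $\phi_{1j}$. With $M\ge n$, it then obtains $P_{N_1}$ by linear algebra and the other Riccati matrices from (3).

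**Remark 2.** In general only differences of horizons can be recovered. If all $N_j>\ell$, replacing $H$ by $P_1$ and every $N_j$ by $N_j-1$ gives another explanation.

### C. Noisy Observations

Call the data *$\varepsilon$-explainable* if each fragment can be moved by at most $\varepsilon$ so that the resulting real fragments have an explanation with the given $Q$ and $R$.

**Theorem 4.** *Let $Q,R\succ0$ be known.*

1. *There is an algorithm that, given rational data and a rational $\varepsilon>0$, accepts if the data are $\varepsilon$-explainable and rejects if they are not $2\varepsilon$-explainable.*
2. *There is an absolute constant $\varepsilon_0>0$ such that it is NP-hard to distinguish exactly explainable data from data that are not $\varepsilon_0$-explainable. This holds for $A=B=R=I$, diagonal $Q$ and $\ell=1$, with the norms of $Q$, $Q^{-1}$ and all fragments bounded by an absolute constant.*

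*Proof.* See Appendix G.

## V. Worked Examples

### A. A Fitting Error That Is Not Unimodal

Take

$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=R=I,\qquad Q=\tfrac12I,\qquad H=\operatorname{diag}(2,1),$$

and observe $x_0=(0,-2)$, $x_1=(1,0)$. Identity (4) holds with $P=I$, $\Omega=2I$ and $K=F=A/2$. By Lemma 2, horizon $N$ explains this fragment exactly when $N$ is even.

The squared errors in $x_1$ for $N=1,2,3,4$ are $1/9$, $0$, $1/2809$ and $0$. The sign of the difference between consecutive errors alternates forever, so it cannot in general guide a binary search.

### B. Aligning Two Fragments

Take $A=B=R=1$ and $Q=1/2$, and observe $(x_0,u_0)=(127,-65)$ and $(31,-17)$. The continuations are $x_k^1=2^{7-k}-2^k$ and $x_k^2=2^{5-k}-2^k$.

Since $\sigma_4^1<0$ and $\sigma_3^2<0$, we have $N_1\le3$ and $N_2\le2$. The function $\phi_{12}(d)=192\cdot2^d-48\cdot2^{-d}$ vanishes only at $d=-1$. The explanations are therefore $(N_1,N_2,H)=(2,1,17/14)$ and $(3,2,5/2)$.

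## VI. Conclusion

When the remaining horizons are unknown, consistency of exact trajectory fragments with a finite-horizon LQR is undecidable, even for double integrators with known running weights. The hard instances are nongeneric, and we have not tried to minimize their dimension. With known positive definite running weights, sufficiently long transient fragments or a noise tolerance restore decidability, although the noisy problem is NP-hard.

Theorem 1 does not cover the final-state-only setting of [1], in which $H=I$, $Q=0$ and only $R$ is unknown. We leave open that case with unknown horizons, as well as the noisy problem with all three weights unknown.

## Appendix A. Proof of Lemma 2

Differentiating (4) with respect to $u$ and $x$ gives

$$Ru=\Omega v-B^TPx^+,\qquad Qx=K^T\Omega v+Px-A^TPx^+.$$

The first identity yields $\Omega=R+B^TPB$ and $\Omega K=B^TPA$. Hence $F=(I-B\Omega^{-1}B^TP)A$ and $\det F=\det(\Omega^{-1}R)\det A\ne0$.

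Substituting both identities into (2) gives $\Omega v_k=-B^T\mu_{k+1}$ and $\mu_k=K^T\Omega v_k+A^T\mu_{k+1}$. This pair is equivalent to (5). With Lemma 1, part 1 follows.

If $\Delta_sx=0$, the optimal trajectory from $x$ with horizon $s$ has $\mu_0=0$. By (5) and the invertibility of $F$, all $\mu_k$ and $v_k$ vanish, so $\Delta_0F^sx=\mu_s=0$. Conversely, if $\Delta_0F^sx=0$, then $v_k=0$ and $\mu_k=0$ satisfy all the optimality conditions. Thus $\Delta_sx=\mu_0=0$, proving part 2.

For part 3, suppose the fragment is explained with horizon $\ell+s$. Then (5) gives $B^T(F^T)^i\mu_\ell=0$ for $i<\nu$. The matrices $[B,\dots,F^{\nu-1}B]$ and $[B,\dots,A^{\nu-1}B]$ have the same range, so $\Delta_sx_\ell=\mu_\ell=0$. Conversely, $\Delta_sx_\ell=0$ implies $\Delta_0F^{\ell+s}x_0=0$ by part 2. The trajectory $F^kx_0$ is then optimal with horizon $\ell+s$. ∎

## Appendix B. Proof of Lemma 3

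**Part 1.** Fix an explanation with admissible weights $(H,Q,R)$.

**a) The running cost has the form (4).** A state $x_k$ is equivalent to the pair $(y_k,y_{k+1})$. Hence there are symmetric matrices $D,D'$ and a matrix $E$ such that

$$x_k^TQx_k-\tfrac14y_k^TRy_k-w_k^TRw_k=y_k^TDy_k+2y_k^TEy_{k+1}+y_{k+1}^TD'y_{k+1}. \tag{13}$$

By (7), $J_N$ is the sum of $4\sum_kv_k^TRv_k$, the right sides of (13) for $k<N$, and terms depending only on $x_0$ and $x_N$.

Take the optimal trajectory that extends a calibration test, and vary the position $y_2$ while keeping all other positions fixed. Every position sequence defines a trajectory of (6), so this variation is feasible. It changes neither $x_0$ nor $x_N$, because $N\ge\ell\ge3$.

Among the $v_k$, only $v_0,v_1,v_2$ involve $y_2$, and these vanish on a test. Setting the first variation to zero gives

$$(D+D')y_2+Ey_3+E^Ty_1=0.$$

Since $v_1=0$, we have $y_3=y_2-y_1/4$, and so

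$$(D+D'+E)y_2+(E^T-E/4)y_1=0.$$

The last states of the calibration tests span $\mathbb R^{2m}$. As $F$ is invertible, so do their pairs $(y_1,y_2)$. Both coefficient matrices therefore vanish. The equation $E^T=E/4$ forces $E=0$, and then $D'=-D$.

Combining (7) and (13), we obtain (4) with our fixed $K$, with $\Omega=4R$, and with $x^TPx=V_R(x)+y^TDy$. Lemma 2 now applies.

**b) Conditions imposed by anchors and tests.** Let anchor $i$ have horizon $\ell+s_i$. All blocks of $F$ and $B$ are multiples of the identity. Hence (5) and (9), at $k=\ell-1$ and $k=\ell-2$, give

$$B^T(F^T)^j\mu_\ell=\tfrac13B^T(F^T)^j\begin{bmatrix}Rf_i\\0\end{bmatrix},\qquad j=0,1.$$

Since $[B,FB]$ is invertible,

$$\Delta_{s_i}\,\xi(h_i,0)=\tfrac13\begin{bmatrix}Rf_i\\0\end{bmatrix}. \tag{14}$$

Now let a test $T(\alpha,\beta)$ in the data have horizon $\ell+s$. By parts 3 and 2 of Lemma 2, $F^{s-s_i}\xi(\alpha,\beta)$ lies in $\ker\Delta_{s_i}$. By (8), this means

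$$\Delta_{s_i}\,\xi\big(\alpha-(s-s_i)\beta,\ \beta\big)=0,\qquad i=1,2. \tag{15}$$

Multiply on the left by $\xi(h_i,0)^T$, and use (14) and the symmetry of $\Delta_{s_i}$. This gives

$$f_i^TR\big(\alpha-(s-s_i)\beta\big)=0,\qquad i=1,2. \tag{16}$$

**c) The anchors have equal horizons.** Suppose $s_1\ne s_2$. For each test $T(0,\beta)$, its value of $s$ differs from at least one of them. By (16), $f_1^TR\beta=0$ or $f_2^TR\beta=0$.

The calibration test with $\beta=2f_1$ gives $f_2^TRf_1=0$, since $R\succ0$. The one with $\beta=f_1+f_2$ then gives $f_1^TRf_1=0$ or $f_2^TRf_2=0$, a contradiction. Hence $s_1=s_2$. Write $\Delta=\Delta_{s_1}$.

**d) The realization.** If $T(0,\beta)$ is in the data and $f_1^TR\beta\ne0$, then (16) forces $s=s_1$, and (15) gives $\Delta\xi(0,\beta)=0$. This applies to $\beta=2f_1$. For each basis vector $\zeta$, it also applies to at least one of $f_1\pm\zeta$, because the two values of $f_1^TR\beta$ have positive sum. By linearity, $\Delta\xi(0,\beta)=0$ for every $\beta\in\mathbb R^m$.

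Define

$$G\alpha=\Delta\,\xi(\alpha,0),\qquad \alpha\in\mathcal E. \tag{17}$$

For each pair in $\mathcal T$, equation (15) now reads $G\alpha=(s-s_1)G\beta$. By (14), $Gh_1$ and $Gh_2$ are linearly independent. This proves part 1.

**Part 2.** The matrix $G$ maps $\mathcal E$ into $\mathcal E^\perp$ and vanishes on $\mathcal E^\perp$. Hence $\|Z\|=\|G\|/3<2/3$, and $Z\alpha=G\alpha/3$ for $\alpha\in\mathcal E$. The Schur complement of the block $3I$ in $H_G$ is $\tfrac23I+Z\succ0$, so $H_G\succ0$.

By (7), Lemma 2 applies with $\Omega=4I$, $x^TPx=V_I(x)$ and $\Delta_0=\operatorname{diag}(Z,0)$. By that lemma and (8), a test $T(\alpha,\beta)$ is explained with horizon $\ell+d$, where $d\ge0$, exactly when $Z(\alpha-d\beta)=0$. For a pair in $\mathcal T$, take $d$ to be its multiplier. For $T(\zeta,\zeta)$ take $d=1$, and for the other calibration tests take $d=0$.

For anchor $i$, we have $\Delta_0x_\ell=(f_i/3,0)$. Set $\mu_k=(F^T)^{\ell-k}\Delta_0x_\ell$. Then (9) says that $4v_k=-B^T\mu_{k+1}$. Thus (5) and the terminal condition hold, and the anchor is optimal with horizon $\ell$. ∎

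## Appendix C. Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** The scale pairs make $Gh_i$ a multiple of $Ge_i$, so $Ge_1$ and $Ge_2$ are independent. The first two pairs for the unknown $t_i$ give $Ga_i=t_iGe_1$ and $Gb_i=t_i'Ge_2$, with $t_i,t_i'\in\mathbb Z$. The third forces $t_i'=t_i$.

The pairs with $\beta=0$ give the constant and addition equations. A product pair gives

$$t_kGe_1+t_iGe_2=d\,(t_jGe_1+Ge_2),$$

so $d=t_i$ and $t_k=t_it_j$.

Conversely, (12) satisfies (10) with the following multipliers: $\kappa$ for the scale pairs, $t_i$ for the three pairs of the unknown $t_i$, $t_i$ for the product $t_it_j=t_k$, and $0$ for pairs with $\beta=0$. ∎

**Proof of Theorem 1.** We use the Davis–Putnam–Robinson–Matiyasevich theorem [19]. It states that for every recursively enumerable $\mathcal U\subseteq\mathbb N$ there is an integer polynomial $p$ such that $c\in\mathcal U$ if and only if $p(c,\tau)=0$ for some tuple $\tau$ over $\mathbb N$.

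Any finite polynomial system over $\mathbb N$ can be converted into an elementary system. Require each unknown to be a sum of four squares. Move terms so that both sides of each equation have nonnegative coefficients, and introduce an unknown for each constant and each intermediate sum or product. Express equality of two unknowns by addition of the constant zero.

Every integer solution of the new system restricts to a solution of the old one in $\mathbb N$. By Lagrange's four-square theorem, every solution of the old system in $\mathbb N$ extends to a solution of the new one in $\mathbb N$.

Let $\mathcal U$ be the set of codes of machines that halt on the empty input. Convert $p(t_1,\tau)=0$ into an elementary system $\Sigma$, and let $\Sigma_c$ be $\Sigma$ together with $t_1=c$. Assign to the machine with code $c$ the data $\mathcal D(\mathcal T(\Sigma_c))$. The numbers $m$ and $M$ depend on neither $c$ nor $\ell$.

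If these data have an explanation, Lemmas 3 and 4 give an integer solution of $\Sigma_c$, so $c\in\mathcal U$. This proves part 2.

If $c\in\mathcal U$, take a solution of $\Sigma_c$ in $\mathbb N$. As $\kappa\to\infty$, the rational maps (12) converge to

$$G_*=f_1h_1^T+f_2h_2^T,\qquad \|G_*\|=1.$$

Define $H_*$ by (11) with $G=G_*$. It is positive definite and independent of $c$ and $\ell$. For large $\kappa$ we have $\|G\|<2$, so Lemma 3 gives an explanation with weights $(H_G,Q_*,I)$. Since $H_G\to H_*$, part 1 follows. ∎

## Appendix D. Proof of Corollary 1

Throughout, list anchor 1 as the first fragment.

**Part 1.** A computable bound would reduce Problem 1 to finitely many applications of Tarski's theorem, contradicting Theorem 1. A computable bound on running time would bound the size of the output, and hence the horizons.

**Part 2.** Form $\Sigma$ from $\mathcal U$ as in Appendix C, without the equation $t_1=c$. List $T(a_1,e_1)$ as the second fragment of $\mathcal D(\mathcal T(\Sigma))$. By Lemmas 3 and 4, every explanation has $N_2-N_1=t_1\in\mathcal U$. Each element of $\mathcal U$ is attained by (12) with large $\kappa$.

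**Part 3.** Let $\mathcal U$ be the halting set and $p$ its polynomial. Convert

$$t_1^2=t_1,\qquad t_1\,p(t_2,\tau)=0$$

into an elementary system, and append $t_2=c$. This system always has a solution in $\mathbb N$ with $t_1=0$. It has one with $t_1=1$ if $c\in\mathcal U$. Otherwise all its integer solutions have $t_1=0$.

Enlarge $\mathcal E$ by one basis vector $g$, and add the pairs

$$(g,h_1),\qquad(g+b_1,\ h_1+e_2).$$

In every realization, $Gh_1$ and $Ge_2$ are independent, so these pairs force $Gg=t_1Gh_1$. Conversely, extend (12) by $Gg=t_1f_1$. Both new pairs then have multiplier $t_1$, and $\|G\|\to\sqrt{1+t_1^2}<2$ as $\kappa\to\infty$. Thus the data are always explainable.

Set $\bar x=F^{-2}\xi(g,0)$. Suppose $c\notin\mathcal U$. In any explanation, the map (17) has $Gg=0$, so $\xi(g,0)\in\ker\Delta_{s_1}$. Lemma 2 gives $\bar x\in\ker\Delta_{s_1+2}$. The predicted input is therefore $-K\bar x$, which is the same for all explanations.

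Suppose instead that $c\in\mathcal U$, and consider the explanations given by (11). The prediction is made with two steps to go. Since $FB=[I\ \ 0]^T$ and $B=[0\ \ I]^T$, the terminal position is $g+v_0$. Equation (5) gives

$$(4I+Z)v_0=-Zg=-\tfrac13t_1f_1.$$

For $t_1=0$ we get $v_0=0$. For $t_1=1$ we get $\|v_0\|\ge(1/3)/(4+2/3)=1/14$. Both cases occur, and the predicted input is $-K\bar x+v_0$. Distinguishing the two kinds of data would therefore decide $\mathcal U$. ∎

## Appendix E. Proof of Theorem 2

**a) Reduction to the Skolem problem.** Write

$$\begin{bmatrix}X_s\\Y_s\end{bmatrix}=S^{-s}\begin{bmatrix}I\\H\end{bmatrix}.$$

By (3), $X_s$ is invertible and $P_s=Y_sX_s^{-1}$. By dynamic programming, the fragment is explained with horizon $\ell+s$ if and only if

$$Ru_k+B^TP_{s+\ell-k-1}x_{k+1}=0,\qquad 0\le k<\ell.$$

Multiply the $k$-th equation by $\det X_{s+\ell-k-1}$, and add the squares of all components. We obtain one equation, polynomial in the entries of $S^{-s}$ with computable rational coefficients. Such a polynomial has the form $\eta^TC^s\theta$, where $C$ is a direct sum of Kronecker powers of $S^{-1}$, including the zeroth power. This is an instance of the Skolem problem.

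**b) Reduction from the Skolem problem.** Given $C,\eta,\theta$, choose a nonzero rational multiple $F$ of $C$ with $\|F\|\le1/2$. Set

$$A=2F,\qquad B=R=I,\qquad Q=I-2F^TF\succ0,\qquad H=I+\eta\eta^T.$$

Then (4) holds with $P=I$, $\Omega=2I$ and $K=F$. Also $A-BK=F$, $\Delta_0=\eta\eta^T$ and $\nu=1$.

The fragment $x_0=F^{-1}\theta$, $u_0=-\theta$ has $v_0=0$ and $x_1=\theta$. By Lemma 2, it is explained with horizon $1+s$ if and only if $\eta^TF^s\theta=0$, that is, $\eta^TC^s\theta=0$. ∎

## Appendix F. Proof of Theorem 3

**Part 1.** We drop the index $j$. Equations (1) and (2) give

$$\sigma_k-\sigma_{k+1}=x_k^TQx_k+u_k^TRu_k\ge0. \tag{18}$$

By uniqueness of the costate, the fragment is explained by $H$ with horizon $N\ge\ell$ exactly when $\lambda_N=Hx_N$. This requires $\sigma_N=x_N^THx_N\ge0$. Hence $\sigma_k<0$ implies $N<k$.

Suppose $\sigma_k\ge0$ for all $k$. Summing (18) and using $Q,R\succ0$ shows that $x_k\to0$ and $u_k\to0$. Thus $v_k\to0$. By (5),

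$$B^T(F^T)^i\mu_k=-\Omega v_{k-i-1}\longrightarrow0\qquad(0\le i<\nu),$$

so $\mu_k\to0$ by controllability. Since $F$ is stable and $\mu_0=(F^T)^k\mu_k$, we get $\mu_0=0$. All $v_k$ then vanish, and the fragment is not transient.

For a rational transient fragment, iteration of $S$ therefore finds a negative $\sigma_k$ in finite time. Only finitely many horizon vectors remain, and each can be decided by Tarski's theorem.

**Part 2.** By Lemma 2, a fragment with horizon $N$ fails to be transient only if $x_0\in F^{-N}\ker\Delta_0$. This is a proper subspace, since $H\ne P$.

By (3), the terminal point $z^j_{N_j}\in\Lambda_0$ depends linearly and bijectively on the initial state. Put $e=d-(N_j-N_i)$. Since $S$ preserves $\omega$,

$$\phi_{ij}(d)=\omega\big(z^i_{N_i},\,S^ez^j_{N_j}\big).$$

The right side is a bilinear form on $\Lambda_0\times\Lambda_0$. For $e=0$ it vanishes, because $H$ is symmetric.

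Suppose it vanishes identically for some $e\ne0$. The subspace $\Lambda_0$ is its own $\omega$-orthogonal complement, so $S^e\Lambda_0=\Lambda_0$. By (3), the sequence $P_s$ is periodic. Since $P_s\to P$, this forces $H=P$, a contradiction.

For each $e\ne0$ and $i\ne j$, the form therefore vanishes only on a null set of initial states. There are countably many such sets, which proves the claim about $\phi_{ij}$.

Finally, if $M\ge n$, the terminal points span $\Lambda_0$ for almost all initial states. Applying $S^{-N_1}$ gives the last assertion. ∎

## Appendix G. Proof of Theorem 4

**Part 1.** Let $\underline P_s$ be the Riccati matrix for $H=0$. For $s\ge\nu$, let $x^T\overline P_sx$ be the least running cost of steering $x$ to the origin in $s$ steps. Both matrices are rational and computable. For every $H\succeq0$,

$$\underline P_s\preceq P_{s'}\preceq\overline P_s\qquad(s'\ge s). \tag{19}$$

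The upper bound follows by steering to the origin and staying there. We know that $\underline P_s\to P$. Following $u=-Kx$ for $s-\nu$ steps before steering to the origin gives

$$\overline P_s\preceq P+(F^{s-\nu})^T\overline P_\nu F^{s-\nu}.$$

Hence $\overline P_s\to P$ as well.

For $X\succeq0$, let $\Psi(X)x_0$ be the optimal fragment with horizon $\ell$ and terminal weight $X$. The map $\Psi$ is rational and continuous. By dynamic programming, the optimal fragment with horizon $\ell+s'$ is $\Psi(P_{s'})x_0$.

For large $s$, we therefore have $\|\Psi(X)x_0-\Psi(X')x_0\|\le\varepsilon$ whenever $\underline P_s\preceq X,X'\preceq\overline P_s$ and $x_0$ is within $\varepsilon$ of an observed initial state. For each $s$ this is a first-order sentence, so such an $s$ can be found.

The algorithm accepts exactly when the data are $2\varepsilon$-explainable with all horizons at most $\ell+s$. This is decidable by Tarski's theorem, and it rejects whenever required. If the data are $\varepsilon$-explainable, replace each horizon above $\ell+s$ by $\ell+s$. By (19), each fragment moves by at most another $\varepsilon$, so the algorithm accepts.

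**Part 2.** We reduce from 3-colorability of graphs of maximum degree four, which is NP-complete [20].

Take $A=B=R=I$. In a coordinate with state weight $\rho+\rho^{-1}-2$, where $\rho>1$, the solutions of (1) and (2) are the linear combinations of $\rho^k$ and $\rho^{-k}$, with $\lambda_k=x_{k-1}-x_k$. We define one solution $x^i_k$ for each vertex $i$. Its first step is fragment $i$.

- Each vertex $i$ has a coordinate with $\rho=2$, in which $x^i_k=2^{7-k}-2^k$.
- Each edge $\{i,j\}$ with $i<j$ has five coordinates, with $\rho=2,\dots,6$. In these, $x_k^i=\delta\rho^{-k}$ and $x_k^j=\delta c_\rho\rho^k$.

All other entries are zero. Nonadjacent vertices have disjoint supports. For an edge with $i<j$,

$$\omega(z^i_N,z^j_{N'})=\delta^2\sum_{\rho=2}^6c_\rho(\rho^{-1}-\rho)\rho^{N'-N}.$$

Solving a Vandermonde system gives fixed rational numbers $c_\rho$ for which

$$\omega(z^i_N,z^j_{N'})=\begin{cases}\delta^2,&N=N',\\0,&|N-N'|\in\{1,2\}.\end{cases} \tag{20}$$

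The vertex coordinate contributes at least $160$ to $\sigma_k^i$ for $k=1,2,3$, and contributes $-128$ for $k=4$. Each solution uses at most twenty edge coordinates. For indices at most four, these contribute $O(\delta^2)$ to any product $(x_N^i)^T\lambda_{N'}^j$, with an absolute constant.

We can therefore fix an absolute rational $\delta>0$ with two properties. First, $\sigma_4^i\le-100$ for every $i$. Second, for all choices $N_i\in\{1,2,3\}$, the matrix with entries $(x^i_{N_i})^T\lambda^j_{N_j}$ has positive diagonal and is strictly diagonally dominant. The construction has polynomial size and the stated norm bounds.

Suppose $N_i\in\{1,2,3\}$ is a proper coloring. Let $X$ and $Y$ have columns $x^i_{N_i}$ and $\lambda^i_{N_i}$. By (20), $X^TY$ is symmetric, and by diagonal dominance it is positive definite. Thus

$$H=Y(X^TY)^{-1}Y^T\succeq0$$

satisfies $HX=Y$, and the data are exactly explained.

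Conversely, perturb each fragment by at most $\varepsilon\le1$. We have $z_1=(x_0+u_0,-u_0)$, and $\|S\|$ is bounded by an absolute constant. Hence each $\sigma_4^i$, and each $\omega(z_N^i,z_{N'}^j)$ with $1\le N,N'\le3$, changes by at most $C_0\varepsilon$ for an absolute constant $C_0$. Choose $\varepsilon_0\le1$ with $C_0\varepsilon_0<\min(100,\delta^2)$.

If fragments perturbed by at most $\varepsilon_0$ have an explanation, then $\sigma_4^i<0$ and (18) force $N_i\le3$. Their terminal points lie in the graph of a symmetric matrix, so all their symplectic products vanish. By (20) and the choice of $\varepsilon_0$, adjacent vertices have different horizons. The horizons thus form a proper 3-coloring. ∎
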